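\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\topr}{^{\mathsf T}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Sine}{\mathrm{Sine}_1}
\newcommand{\far}{\mathrm{far}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\KL}{D_{KL}}
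\setlist[itemize]{leftmargin=*,itemsep=0.55em,topsep=0.5em}
\allowdisplaybreaks[2]

\title{Local Spectral Universality in Gaussian Bandits:\\The Sharp Threshold in the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal policy keeps one of $K$ independent Gaussian vectors in $\R^d$ in each of $n\sim\gamma d$ rounds. The resulting Gram matrix is known to follow the Marchenko--Pastur law under every policy when $\log K=o(d)$. We determine when its individual eigenvalues are universal. Consider a bulk window whose length is of the order of $M\to\infty$ mean spacings. Seen from a uniform point of this window, the spectrum converges to the sine process of the Gaussian orthogonal ensemble under every policy if and only if $\log K\cdot\log M=o(M)$. For a macroscopic window the condition is $\log K=o(d/\log d)$, so local universality ends strictly before the global law does. For bounded $K$, any diverging window suffices, although two arms can already destroy universality at a fixed energy. The eigenvalue density has a different sharp threshold, $\log K=o(M)$. The logarithm between the two thresholds counts the time scales on which a policy can act. The proofs rest on a policy-uniform local law that reaches the scale of the mean spacing.
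\end{abstract}

\section{Introduction}\label{sec:intro}
In random matrix theory, universality refers above all to the spectrum at the scale of the distance between neighbouring eigenvalues. The limiting density varies from model to model. The correlations between neighbours are expected to depend only on the symmetry class, and for real symmetric matrices they are described by the sine process $\Sine$. This paper asks whether that principle survives when the columns of the matrix are chosen by an algorithm, which may even be trying to defeat it.

We work in the model of \citet{MB2026}. In each round a policy sees $K$ fresh Gaussian vectors in $\R^d$ and keeps one. Their coupling shows that no policy can change the limiting density of the Gram matrix when $\log K=o(d)$. It locates a typical eigenvalue to within about $\sqrt{d\log K}$ mean spacings, so it gives no information about neighbours, even for $K=2$. The usual routes to local statistics are also closed. Each column may depend arbitrarily on the earlier ones, so a column cannot be removed or resampled, and the matrix has no independent Gaussian component.

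We prove that local universality nevertheless holds for all policies, and we find exactly when. On a window of $M$ spacings, every policy produces the sine process if and only if
\[
\log K\cdot\log M=o(M).
\]
Informally, $K$ arms give a policy control over about $\log K\cdot\log\log K$ eigenvalues.

The threshold comes from a competition between selection and relaxation. One round carries at most $\log K$ units of relative entropy, which is enough to bias the motion of about $\log K$ eigenvalues by a constant factor. Later rounds erase the result: a disturbance of wavelength $r$ spacings lasts for about $r$ rounds. Hence a decision taken $r$ rounds before the end is visible only at wavelengths of order $r$ or more. A policy can therefore devote each dyadic block of time to its own wavelength and its own group of $\log K$ eigenvalues. There are of order $\log M$ useful blocks.

The main work is to show that no policy does better. Adding the effects of the blocks by the triangle inequality would require $\log K\cdot\log^2M=o(M)$. The sharp condition holds because these effects are almost orthogonal, although the evolution is nonlinear and the policy adapts to it. Once the density is known at all scales, a coupling over the last rounds identifies the local statistics.

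\section{Existing work}\label{sec:related}

\paragraph{Spectra of adaptive designs.}
\citet{MB2026} prove the global law just described and show that exponentially many arms can change it. They also show that two-arm selection by a linear score gives an exact Wishart matrix, which settles local statistics in that special case. \citet{SZB2026} obtain exact Bayes regret in the same proportional regime. We use the global law as an initial condition, and we borrow the observation of Manikantan and Bhattacharjee that a selected vector has conditional density at most $K$ relative to a candidate. We know of no earlier local law or local universality theorem for general policies.

\paragraph{Local laws and universality for covariance matrices.}
For independent entries, bulk universality is due to \citet{ESYY2012}, \citet{TV2012} and \citet{PY2014}. \citet{JV2011} prove convergence of the Wishart point process itself. Recent work allows dependence inside a column. \citet{FMPW2026} and \citet{MM2026} obtain optimal local laws under concentration of quadratic forms, and \citet{MYZ2026} obtain Tracy--Widom limits. These results assume independent columns. \citet{EKS2019} treat correlated Hermitian matrices under decay assumptions on cumulants. A general policy satisfies neither kind of assumption.

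\paragraph{Eigenvalue dynamics.}
Without selection, the eigenvalues follow a finite version of the Markov chain of \citet{NV2021}, who show that its infinite version preserves the sine process. Following the Stieltjes transform along characteristics is a standard method for continuous matrix flows; see \citet{HL2019} and \citet{SW2019}. Driving two spectra with the same noise, and showing that their difference becomes smooth, is the idea of \citet{BEYY2016} for Dyson Brownian motion. It was developed through interpolation by \citet{LSY2019} and through characteristics by \citet{B2022}. Our last step adapts these ideas to rank-one updates.

\paragraph{Transportation and harmonic analysis.}
The eigenvalues respond to squared coordinates, so we use the transportation inequality of \citet{T1996} for the exponential law. The weighted bound on Cauchy transforms in Lemma~\ref{lem:weights} is a finite-dimensional fact from the theory of \citet{C1972}, and Lemma~\ref{lem:LP} is a standard inequality of Littlewood--Paley type. We prove both. The classical maximal and weak-type inequalities are in \citet{S1970}.

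\section{Our contributions}\label{sec:contributions}
\begin{itemize}
\item \textbf{A local law for all causal policies.}
Theorem~\ref{thm:local} bounds the error in the Marchenko--Pastur law down to a bounded number of spacings, with explicit dependence on $K$. The policy may use the eigenvalues and eigenvectors of the current design.
\item \textbf{Universality of local statistics.}
Theorem~\ref{thm:sine} proves convergence to $\Sine$ when $\log K\cdot\log M=o(M)$, and Corollary~\ref{cor:gaps} gives the limiting spacing distribution. Thompson sampling, LinUCB and greedy selection are covered, with any reward model.
\item \textbf{A matching converse.}
Whenever that condition fails, Theorem~\ref{thm:converse} constructs a policy whose local statistics do not converge to $\Sine$.
\item \textbf{Separate thresholds for the density and for a fixed energy.}
Corollary~\ref{cor:density} and Proposition~\ref{prop:density} show that the density at scale $M$ is policy-independent exactly when $\log K=o(M)$. Proposition~\ref{prop:fixed} shows that averaging over the energy cannot be omitted.
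\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:main} states the positive results and Section~\ref{sec:sharp} their converses. Section~\ref{sec:discussion} describes what remains open. The proofs are in Appendices~\ref{app:main} and~\ref{app:sharp}.

\section{Adaptive designs at the scale of the mean spacing}\label{sec:setup}
Throughout, $d\to\infty$ and $n=n_d$ satisfies $n/d\to\gamma\in(0,\infty)$. The number of arms $K$ and the policy may depend on $d$.

\begin{defn}[Adaptive design]\label{def:design}
In round $t$, a policy sees $K$ independent $N(0,I_d)$ vectors that are independent of the past. It selects one of them, $y_t$, as a measurable function of these vectors, the past, and fresh independent randomness. The past may include arbitrary feedback. Put $W_t=\sum_{u\le t}y_uy_u\topr$, let $\lambda_1(t)\le\dots\le\lambda_d(t)$ be its eigenvalues, and set
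\[
s_t(z)=\tr(W_t-z)^{-1},\qquad z\in\HH=\{\im z>0\}.
\]
\end{defn}
This is the experiment of \citet{MB2026}, whose Gram matrix is $W_t/d$. In our units, bulk spacings and $s_t$ are of order one.

\begin{defn}[Reference density]\label{def:MP}
The bulk is the interval $(a_\gamma,b_\gamma)$ with endpoints $(1\mp\sqrt\gamma)^2$. On it, the Marchenko--Pastur law has density $\rho_\gamma(E)=\sqrt{(b_\gamma-E)(E-a_\gamma)}/(2\pi E)$. Its Stieltjes transform $m_\gamma$ solves $zm^2+(z+1-\gamma)m+1=0$ and has boundary values with $\im m_\gamma(E)=\pi\rho_\gamma(E)$.
\end{defn}

\begin{defn}[Windows and the local process]\label{def:window}
A window is a deterministic sequence of intervals $J=[x_d-M,x_d+M]$, with $M=M_d\ge0$, such that $J/d$ stays in a compact subset of the bulk and $x_d/d$ tends to a limit $E$. Let $U$ be uniform on $J$ and independent of the experiment, with $U=x_d$ if $M=0$. The local process is
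\[
\Xi_d=\sum_{i=1}^d\delta_{\rho_\gamma(U/d)\,(\lambda_i(n)-U)}.
\]
We write $\Sine$ for the bulk limit of the Gaussian orthogonal ensemble, scaled to unit intensity. It is a simple, stationary and ergodic point process. Convergence in law refers to the vague topology.
\end{defn}

\section{Main results}\label{sec:main}

\subsection{A local law uniform over policies}
\begin{thm}[Adaptive local law]\label{thm:local}
Suppose that $\log K$, $M$ and $\eta=\eta_d\ge1$ are all $o(d)$. There is $C=C(\gamma,E)$ such that, uniformly over policies,
\begin{equation}\label{eq:local}
\E\min\bigl\{1,|s_n(U+\ii\eta)-m_\gamma(E)|^2\bigr\}
\le C\left\{\frac1\eta+\frac{\log K\cdot\log(2+M/\eta)}{M+\eta}\right\}+o(1).
\end{equation}
\end{thm}
At a fixed energy, the cost of selection is $(\log K)/\eta$. After averaging over a window, it grows only logarithmically as $\eta$ decreases from $M$ to one.

\begin{cor}[Density on short intervals]\label{cor:density}
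If $M\to\infty$, $M=o(d)$ and $\log K=o(M)$, then, for every sequence of policies,
\begin{equation}\label{eq:density}
\frac1M\sum_{i=1}^d\delta_{(\lambda_i(n)-x_d)/M}\longrightarrow\rho_\gamma(E)\,dx
\qquad\text{vaguely in probability.}
\end{equation}
\end{cor}

\subsection{Universality of local statistics}
\begin{thm}[Sine statistics for every policy]\label{thm:sine}
Let $J$ be a window with $M\to\infty$, and suppose that
\begin{equation}\label{eq:threshold}
\log K\cdot\log M=o(M).
\end{equation}
Then $\Xi_d$ converges in law to $\Sine$ for every sequence of policies.
\end{thm}
The window may be macroscopic, in which case \eqref{eq:threshold} reads $\log K=o(d/\log d)$. If $K$ is bounded, $M$ may diverge arbitrarily slowly.

\begin{cor}[Spacing distribution]\label{cor:gaps}
Under the assumptions of Theorem~\ref{thm:sine}, consider the spacings $\rho_\gamma(\lambda_i(n)/d)\,(\lambda_{i+1}(n)-\lambda_i(n))$ with $\lambda_i(n)\in J$. Their empirical distribution converges weakly, in probability, to the Gaudin--Mehta law, that is, to the spacing distribution of $\Sine$.
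\end{cor}

\section{The thresholds are exact}\label{sec:sharp}
\begin{thm}[Failure beyond the threshold]\label{thm:converse}
Let $J$ be a window with $M\to\infty$. If \eqref{eq:threshold} fails, there is a sequence of policies for which $\Xi_d$ does not converge in law to $\Sine$.
\end{thm}
In particular, when $d/\log d\le\log K=o(d)$, all policies have the same limiting spectral distribution but not the same local statistics. The policy in the proof needs no feedback and is active only in the last $M^{3/4}$ rounds.

\begin{prop}[The density threshold]\label{prop:density}
If $M\to\infty$, $M=o(d)$ and $\log K$ is not $o(M)$, then \eqref{eq:density} fails for some sequence of policies.
\end{prop}

\begin{prop}[No universality at a fixed energy]\label{prop:fixed}
If $M=0$ and $K\ge2$, there is a sequence of policies for which $\Xi_d$ does not converge in law to $\Sine$.
\end{prop}

\section{Discussion}\label{sec:discussion}
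The results distinguish three levels of spectral control. Two arms are enough to change the statistics at one prescribed energy. Changing the statistics at a typical point among $M$ eigenvalues requires $\log K$ of order $M/\log M$. Changing the density of those eigenvalues requires $\log K$ of order $M$. The positive results use the policy only through a bound on the conditional relative entropy of each column.

The policy of Theorem~\ref{thm:converse} makes the density uneven at intermediate scales. We do not know whether statistics that are insensitive to the local density, such as ratios of consecutive spacings, remain universal up to $\log K=o(M)$. We also do not identify the possible limits at the threshold or treat the spectral edges. Finally, rotation invariance of the candidates is what gives the eigenvalues a closed evolution. Other candidate laws would require control of the eigenvectors.

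\appendix
\section{Proofs of the main results}\label{app:main}
Fix a sequence of policies and write
\[
h=\log K,\qquad m=m_\gamma(E),\qquad \rho=\im m/\pi,\qquad v=1/(1+m).
\]
Note that $\im v<0$. Constants depend only on $\gamma$ and $E$ unless indicated. Since the policies are arbitrary, all $o(1)$ terms are uniform over them. Besides classical inequalities, we use three results.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item If $h=o(d)$, then $s_n(dz)\to m_\gamma(z)$ in probability for each $z\in\HH$ \citep[Corollary~5.3]{MB2026}.
\item Let $\mu$ be the product of $d$ two-sided exponential laws. Every law $\mu'$ has a coupling $(X,Y)$ with $\mu$ such that $\E\sum_i\min\{|X_i-Y_i|,|X_i-Y_i|^2\}\le C\KL(\mu'\|\mu)$, with $C$ universal \citep{T1996}.
\item There are deterministic $\tilde n\sim\gamma d$ and $\tilde x_d\sim Ed$ such that, for $K=1$, the points $\rho\,(\lambda_i(\tilde n)-\tilde x_d)$ converge in law to $\Sine$ \citep{JV2011}. For $\gamma<1$, transpose the design.
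\end{enumerate}
A Herglotz function is an analytic map $f:\HH\to\HH$. By the Schwarz--Pick lemma,
\begin{equation}\label{eq:pick}
|f'(z)|\le\frac{\im f(z)}{\im z},\qquad |f(z)|\le e^{\operatorname{dist}(z,z')}|f(z')|,
\end{equation}
where $\operatorname{dist}$ is the hyperbolic distance.

\subsection{Rank-one updates and the cost of selection}
Let $w_{t,i}$ be the squared coordinates of $y_{t+1}$ in a measurably chosen eigenbasis of $W_t$, and put
\[
F_t(z)=\sum_i\frac{w_{t,i}}{\lambda_i(t)-z}.
\]
Then $\det(W_{t+1}-z)=(1+F_t(z))\det(W_t-z)$. Together with \eqref{eq:pick}, this gives
\begin{equation}\label{eq:update}
s_{t+1}=s_t-\frac{F_t'}{1+F_t},\qquad |s_{t+1}(z)-s_t(z)|\le\frac1{\im z}.
\end{equation}
Given the past, $y_{t+1}$ has density at most $K$ relative to $N(0,I_d)$, by a union bound over the candidates. In particular, almost surely the weights are positive and the nonzero eigenvalues are simple.

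\begin{lem}\label{lem:weights}
On an extension of the probability space there are vectors $w_t^\circ$, each consisting of independent $\chi_1^2$ variables and independent of the past at time $t$, such that
\begin{equation}\label{eq:cost}
\E\sum_i\min\{|w_{t,i}-w^\circ_{t,i}|,|w_{t,i}-w^\circ_{t,i}|^2\}\le Ch.
\end{equation}
Define $F_t^\circ$ as $F_t$ with $w_t^\circ$ in place of $w_t$, and put
\[
\beta_t^0=\frac{|F_t^\circ-s_t|}{|s_t+\ii|},\qquad
\beta_t^1=\min\Bigl\{1,\frac{|F_t-F_t^\circ|}{|s_t+\ii|}\Bigr\}.
\]
For all $\eta>0$ and $p\ge2$,
\begin{equation}\label{eq:beta}
\|\beta_t^0(x+\ii\eta)\|_{L^p(\PP)}\le C_p\eta^{-1/2},\qquad
\E\int_\R\beta_t^1(x+\ii\eta)^2\,dx\le Ch.
\end{equation}
\end{lem}

\begin{proof}
The $\chi^2_1$ law has hazard rate at least $1/2$. It is therefore the image of the two-sided exponential law under a $2$-Lipschitz map, namely the absolute value followed by the quantile map. Lift the conditional law of $w_t$ through this map, coordinate by coordinate. The lift still has density at most $K$, hence relative entropy at most $h$, and (R2) gives a coupling satisfying \eqref{eq:cost} conditionally. Choose it measurably and, after the round is played, sample $w_t^\circ$ from its kernel given $w_t$. The policy does not see $w_t^\circ$, and later candidates are independent of it, so we may add it to the past.

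The first bound in \eqref{eq:beta} follows from the moment inequality for sums of independent centered variables, since $\sum_i|\lambda_i-z|^{-2}=\im s_t(z)/\eta\le|s_t(z)+\ii|^2/\eta$.

For the second, write $S_a(z)=\sum_ia_i/(\lambda_i-z)$ for $a\in\R^d$. The weak-type inequality for the Hilbert transform gives $|\{x:|S_a(x+\ii\eta)|>u\}|\le C\|a\|_1/u$. Therefore
\[
\int\min\{1,|S_a(x+\ii\eta)|^2\}\,dx\le C\|a\|_1.
\]
Next let $T=\operatorname{diag}(\lambda_i)-\ii\ind\ind\topr$ and $a(u)=e^{-\ii uT}a$. By the Sherman--Morrison formula,
\[
\frac{S_a(z)}{1-\ii s_t(z)}=\ind\topr(T-z)^{-1}a=\ii\int_0^\infty e^{\ii uz}\,\ind\topr a(u)\,du.
\]
Since $\partial_u\|a(u)\|_2^2=-2|\ind\topr a(u)|^2$, Plancherel's theorem gives
\[
\int\Bigl|\frac{S_a(x+\ii\eta)}{s_t(x+\ii\eta)+\ii}\Bigr|^2dx\le\pi\|a\|_2^2.
\]
Apply the $\ell^1$ bound to the coordinates of $w_t-w^\circ_t$ of modulus above one, and the $\ell^2$ bound to the others. Now use $|s_t+\ii|\ge1$ and \eqref{eq:cost}.
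\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
We first show that the oscillation of $s_t$ contracts from one scale to the next. We then add up the changes of its value across scales by orthogonality.

Put $\kappa=|\im v|/8$ and $B=4+2|v|+1/\kappa$. The next lemma fixes a number $\theta<1/B$ with $1/\theta$ an integer. For real $x$ and a power $r\le n$ of $1/\theta$, define
\begin{gather*}
Q_r(x)=\{z:|z-x|\le Br,\ \im z\ge r/B\},\\
\widehat Q_r(x)=\{z:|z-x|\le 2Br,\ \im z\ge\theta r/(2B)\},\\
a_r(x)=\sup\{|s_t(z)-s_n(x+\ii r)|:n-r\le t\le n,\ z\in Q_r(x)\}.
\end{gather*}
For $k=0,1$, let $b^k_r(x)$ be the root mean square of $\beta^k_t(z)$ over $n-r\le t<n$ and $z\in\widehat Q_r(x)$. Set $b_r=1/r+b_r^0+b_r^1$.

\begin{lem}\label{lem:scale}
There are $\theta,c,C>0$ with the following deterministic property. If $r\ge1/\theta$, and $|s_n(x+\ii r)-m|$, $a_r(x)$ and $b_r(x)$ are at most $c$, then
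\begin{gather}
a_{\theta r}(x)\le\tfrac12a_r(x)+Cb_r(x),\label{eq:contract}\\
|s_n(z)-s_n(x+\ii r)|\le a_r(x)+Cb_r(x)\quad\text{if }|z-x|\le4r,\ \im z\ge\theta r/B.\label{eq:below}
\end{gather}
\end{lem}

\begin{proof}
Let $z$ be as in \eqref{eq:below}, let $n-\theta r\le t\le n$, and put $k=t-(n-r)\in[r/2,r]$. The convex set
\[
\Omega=\{\zeta:|\zeta-x|\le(4+|v|+\kappa)r,\ \im\zeta\ge3\kappa r\}
\]
has its $\kappa r$-neighbourhood inside $Q_r(x)$. So $s_{n-r}$ is Lipschitz on $\Omega$ with constant $a_r/(\kappa r)$. For small $c$, we also have $|(1+s_{n-r})^{-1}-v|\le\kappa$ there. It follows that $\zeta\mapsto z-k/(1+s_{n-r}(\zeta))$ maps $\Omega$ to itself with Lipschitz constant at most $1/2$. Let $\zeta(t,z)$ be its fixed point and put $\sigma(t,z)=s_{n-r}(\zeta(t,z))$.

As $t$ varies and $z$ ranges over $Q_{\theta r}(x)$, the fixed point moves by at most $C_0\theta r$, where $C_0$ does not depend on $\theta$. Fix $\theta$ with $C_0\theta/\kappa\le1/2$. Then $\sigma$ varies by at most $a_r/2$ over this range. Moreover, $|\sigma(t,z)-s_n(x+\ii r)|\le a_r$ always. Both claims therefore follow from
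\begin{equation}\label{eq:transport}
|s_t(z)-\sigma(t,z)|\le Cb_r .
\end{equation}

To prove this, put $z_u=\zeta+(u-n+r)/(1+\sigma)$ and $e_u=s_u(z_u)-\sigma$ for $n-r\le u\le t$. Then $z_t=z$ and $e_{n-r}=0$. The disc of radius $\theta r/(2B)$ about any point of the segment $[\zeta,z]$ lies in $\widehat Q_r(x)$. Suppose that $|e_u|\le\im m/4$. Then $\im s_u(z_u)\ge\im m/2$, and $s_u$ is bounded on $\widehat Q_r(x)$ by \eqref{eq:pick}. Taylor's formula, \eqref{eq:update} and Cauchy's estimates give
\[
e_{u+1}-e_u=\Bigl(\frac{s_u'}{1+\sigma}-\frac{s_u'}{1+s_u}\Bigr)(z_u)
+\Bigl(\frac{s_u'}{1+s_u}-\frac{F_u'}{1+F_u}\Bigr)(z_u)+O(r^{-2}).
\]
The first bracket is $O(|e_u|/r)$.

Let $\bar\beta_u$ be the root mean square over $\widehat Q_r(x)$ of $\beta_u=\min\{1,|F_u-s_u|/|s_u+\ii|\}$, and note that $\beta_u\le\beta_u^0+\beta_u^1$. We claim that the second bracket is $O(\bar\beta_u/r)$. It is always $O(1/r)$, so we may assume that $\bar\beta_u$ is small. Then $\beta_u<1$ somewhere, so $F_u$ is bounded at one point of $\widehat Q_r(x)$, and hence on all of it. Thus $|F_u-s_u|\le C\beta_u$ there. The mean value property now gives $|F_u-s_u|+r|F_u'-s_u'|\le C\bar\beta_u$ at $z_u$, which proves the claim.

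We have shown that $|e_{u+1}|\le(1+C/r)|e_u|+C(\bar\beta_u+1/r)/r$. Gronwall's inequality gives $|e_{u+1}|\le Cb_r$. Choosing $c$ last, so that $Cc\le\im m/4$, closes the induction and proves \eqref{eq:transport}.
\end{proof}

\begin{lem}\label{lem:LP}
Let $r_j=\theta^{-j}$. Suppose that finitely many smooth compactly supported functions satisfy $\|\Psi_j\|_2\le r_j\alpha_j$ and $\|\Psi_j''\|_2\le\alpha_j/r_j$ in $L^2(\R)$. Then
\[
\Bigl\|\max_j\Bigl|\sum_{k\ge j}\Psi_k'\Bigr|\Bigr\|_2^2\le C\sum_j\alpha_j^2.
\]
\end{lem}

\begin{proof}
For $k\le l$ we have $|\langle\Psi_k',\Psi_l'\rangle|=|\langle\Psi_k,\Psi_l''\rangle|\le\theta^{l-k}\alpha_k\alpha_l$. So $S=\sum_k\Psi'_k$ satisfies $\|S\|_2^2\le C\sum\alpha_k^2$. Let $\mathcal A_j$ denote averaging over $[x-r_j,x+r_j]$. Then $\|\mathcal A_j\Psi_k'\|_2\le\theta^{j-k}\alpha_k$ for $k<j$, and $\|\Psi_k'-\mathcal A_j\Psi_k'\|_2\le\theta^{k-j}\alpha_k$ for $k\ge j$. Hence
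\[
\sum_j\Bigl\|\sum_{k\ge j}\Psi_k'-\mathcal A_jS\Bigr\|_2^2\le C\sum_k\alpha_k^2.
\]
The Hardy--Littlewood inequality bounds $\max_j|\mathcal A_jS|$.
\end{proof}

Theorem~\ref{thm:local} follows from the next statement by letting $\delta\downarrow0$.

\begin{prop}\label{prop:local}
Let $\delta>0$ be small and fixed. Suppose that $h=o(d)$, $M\le\delta d$ and $1\le\eta=o(d)$. Then $\min\{1,|s_n(U+\ii\eta)-m|\}\le Z_0+Z_1$, where
\[
\|Z_0\|_{L^p}\le C_p\eta^{-1/2}\quad(p\ge2),\qquad
\E Z_1^2\le C\Bigl\{\delta^2+\frac{h\log(2+M/\eta)}{M+\eta}\Bigr\}+o(1).
\]
The constants do not depend on $\delta$.
\end{prop}

\begin{proof}
\textbf{Initial scale.}
Let $j_0\ge1$ be the least index with $r_{j_0}\ge\eta$, and let $j_1$ be the greatest with $r_{j_1}\le\delta d$. All sums and maxima below are restricted to $[j_0,j_1]$. Let $\mathcal T$ be the event that $|s_t(z)-m|\le C\delta$ for all $n-r_{j_1}\le t\le n$, $x\in J$ and $z\in Q_{r_{j_1}}(x)$. The function $m_{\gamma'}(z)$ extends smoothly to a neighbourhood of $(\gamma',z)=(\gamma,E)$. Apply (R1) on a finite net of values of $(t/d,z/d)$, and interpolate using \eqref{eq:pick} and \eqref{eq:update}. This gives $\PP(\mathcal T)\to1$.

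\textbf{Oscillation at each scale.}
Define $A_j=A_j^0+A_j^1$ by
\[
A_j^0(x)=2^{j-j_1}\delta+\sum_{k\ge j}2^{j-k}\bigl(r_k^{-1}+b_{r_k}^0(x)\bigr),\qquad
A_j^1(x)=\sum_{k\ge j}2^{j-k}b^1_{r_k}(x).
\]
Call $x\in J$ \emph{$j$-regular} if $\mathcal T$ holds and the hypotheses of Lemma~\ref{lem:scale} hold at $x$ for $r_j,\dots,r_{j_1}$. For such $x$, iteration of \eqref{eq:contract} gives $a_{r_j}(x)+a_{r_{j-1}}(x)\le CA_j(x)$. By \eqref{eq:below} and Cauchy's estimates,
\begin{equation}\label{eq:derivs}
r_j^q\,|s_n^{(q)}(x'+\ii y)|\le CA_j(x)\qquad(q=1,2,3,\ \ |x'-x|\le2r_j,\ \ r_{j-1}\le y\le r_j).
\end{equation}

\textbf{Increments as derivatives.}
Put $p_j(x)=s_n(x+\ii r_j)-\ii r_js_n'(x+\ii r_j)$. Differentiating in the height shows that
\[
p_j(x)-p_{j-1}(x)=\partial_x\int_{r_{j-1}}^{r_j}y\,s_n'(x+\ii y)\,dy.
\]
For $r_j\le M$, let $S_j$ be the set of $j$-regular points at which $A_j^1\ge A_j^0$. Mollify the indicator of its $r_j$-neighbourhood at width $r_j/2$. This gives a cutoff $\chi_j$ that equals one near $S_j$, is supported within $2r_j$ of $S_j$, and satisfies $|\chi_j^{(q)}|\le Cr_j^{-q}$ for $q\le2$. Set
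\[
\Psi_j(x)=\chi_j(x)\int_{r_{j-1}}^{r_j}y\,s_n'(x+\ii y)\,dy,
\]
and set $\Psi_j=0$ for $r_j>M$. At every $j$-regular $x$,
\begin{equation}\label{eq:increment}
|p_j(x)-p_{j-1}(x)-\Psi_j'(x)|\le CA_j^0(x)+CA_j^1(x)\ind_{\{r_j>M\}}.
\end{equation}
Indeed, the left side is $O(A_j(x))$ by \eqref{eq:derivs}, and it vanishes on $S_j$. Also by \eqref{eq:derivs}, Lemma~\ref{lem:LP} applies with
\[
\alpha_j^2=C\ind_{\{r_j\le M\}}\int_\R\ \sup_{|x'-x|\le2r_j}A_j^1(x')^2\,dx.
\]

\textbf{Induction over scales.}
Let
\[
Z=\sum_jA_j^0(U)+\sum_{r_j>M}A_j^1(U)+\Bigl(\sum_{r_j\le M}A_j^1(U)^2\Bigr)^{1/2}
+\max_j\Bigl|\sum_{k\ge j}\Psi_k'(U)\Bigr|.
\]
Suppose that $\mathcal T$ holds and that $Z$ is below a small constant. Since $\delta\le Z$ and $b_{r_j}(U)\le Z$ for all $j$, the point $U$ is $j_1$-regular. If it is $j$-regular, then summing \eqref{eq:increment} and using \eqref{eq:derivs} gives
\[
|s_n(U+\ii r_{j-1})-m|+a_{r_{j-1}}(U)\le CZ.
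\]
So $U$ is $(j-1)$-regular when $j>j_0$. By induction it is $j_0$-regular, and \eqref{eq:below} gives $|s_n(U+\ii\eta)-m|\le CZ$. In all cases, therefore,
\[
\min\{1,|s_n(U+\ii\eta)-m|\}\le CZ+\ind_{\mathcal T^c}.
\]

\textbf{Moments.}
By \eqref{eq:beta} and Minkowski's inequality, $\|b_r^0(U)\|_{L^p}\le C_pr^{-1/2}$. Thus $\sum_jA_j^0(U)$ is at most $2\delta$ plus a variable that satisfies the bound required of $Z_0$. By \eqref{eq:beta} and Fubini's theorem,
\[
\E\,b_r^1(U)^2\le\frac{Ch}{M+r},\qquad \E\int_\R\ \sup_{|x'-x|\le2r}b_r^1(x')^2\,dx\le Ch.
\]
The second term of $Z$ is a geometric sum in $L^2$, with second moment at most $Ch/(M+\eta)$. The last two terms vanish unless $\eta\le M$. In that case they involve at most $C\log(2+M/\eta)$ indices, with $\E A_j^1(U)^2\le Ch/M$ and $\E\alpha_j^2\le Ch$. Since $U$ has density $1/(2M)$, Lemma~\ref{lem:LP} completes the proof.
\end{proof}

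\subsection{Proof of Corollary~\ref{cor:density}}
\begin{proof}
The Stieltjes transform of the measure in \eqref{eq:density} is $z\mapsto s_n(x_d+Mz)$. Apply Theorem~\ref{thm:local} to the one-point window $\{x_d+M\re z\}$ with $\eta=M\im z$. The transform tends to $m$ in probability for each $z\in\HH$. Pointwise convergence of Herglotz functions implies vague convergence of their measures, and the measure of the constant $m$ is $\rho\,dx$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sine}}
\begin{proof}
Divide $J$ into a number of equal parts that diverges so slowly that the parts still satisfy the hypotheses. The law of $\Xi_d$ is a mixture over these parts. Choosing a worst part and passing to a subsequence, we may assume that $M=o(d)$. We may then replace $\rho_\gamma(U/d)$ by $\rho$.

Move the origin of time to $n$ and the origin of space to $U$, so that $\lambda_i(t)$ now means $\lambda_i(n+t)-U$ for $t\le0$. Fix a large integer $\ell$ and put
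\[
\tau=\ell^{15},\qquad H=\ell^{30},\qquad N=\ell^{120}.
\]
We let $d\to\infty$ first and $\ell\to\infty$ afterwards. Write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\varepsilon,p>0$ and all sufficiently large $N$,
\[
\limsup_{d\to\infty}\PP(|X|>N^\varepsilon Y)\le N^{-p}.
\]
This relation survives union bounds over $N^{O(1)}$ events. By \eqref{eq:pick} and a net argument, the bounds below hold simultaneously in their parameters. We always write $\eta=\im z$.

\medskip\noindent\textbf{Step 1: the optimal local law near $U$.}
Consider $|t|,|z|\le N^{O(1)}$ and $\eta\ge1$. Apply Proposition~\ref{prop:local} to translates of $J$ and let $\delta\downarrow0$. By \eqref{eq:threshold}, only $Z_0$ contributes. Moreover, $\E\beta_t^1(z)^2\le Ch/M\to0$ by \eqref{eq:beta}. Hence
\begin{equation}\label{eq:weak}
|s_t-m|+|F_t-m|\prec\eta^{-1/2},\qquad F_t-F_t^\circ\prec N^{-p}\quad\text{for every }p.
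\end{equation}
The truncation at one is irrelevant for $\eta\ge N^\varepsilon$, and \eqref{eq:pick} covers smaller $\eta$. Similarly, by \eqref{eq:cost}, the expected number of $i$ with $|w_{t,i}-w_{t,i}^\circ|>u$ is $O(h)$ for each fixed $u>0$. Averaging over $U$ gives
\begin{equation}\label{eq:invisible}
\max\{|w_{t,i}-w^\circ_{t,i}|:-N\le t<0,\ |\lambda_i(t)|\le N^2\}\longrightarrow0
\quad\text{in probability as }d\to\infty.
\end{equation}

Put $R_u=\log(1+F_u)-\log(1+m)-v(s_u-m)$, so that $s_{u+1}=s_u-vs_u'-R_u'$. For $u\le t$, let $z_u=z+(u-t)v$, which has height $\eta_u=\eta+(t-u)|\im v|$. Taylor's formula gives
\begin{equation}\label{eq:line}
s_{u+1}(z_{u+1})-s_u(z_u)=-R_u'(z_{u+1})+O\Bigl(\sup_{[z_u,z_{u+1}]}|s_u''|\Bigr).
\end{equation}
Assume that $\eta\ge N^\varepsilon$. Then $R_u=v(F_u-s_u)+O(|F_u-m|^2)$. By \eqref{eq:weak} and Cauchy's estimates, the right side of \eqref{eq:line} is
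\[
-v(F_u^\circ-s_u)'(z_{u+1})+O_\prec(\eta_u^{-2}).
\]
The first term is a martingale difference. On the predictable event $\im s_u(z_{u+1})\le2\im m$, its conditional $L^p$ norm is at most $C_p\eta_u^{-3/2}$. Sum from $u=t-\lceil\eta^2\rceil$, where \eqref{eq:weak} gives an initial error $O_\prec(1/\eta)$, and use Burkholder's inequality. The result is
\begin{equation}\label{eq:strong}
s_t(z)-m\prec1/\eta.
\end{equation}
Since $\varepsilon$ is arbitrary, \eqref{eq:weak} extends this to all $\eta\ge1$.

\medskip\noindent\textbf{Step 2: rigidity and coupling.}
Let $\mathcal N_t(x)=\#\{i:\lambda_i(t)\le x\}$ and $L_t(z)=\sum_i\log(\lambda_i(t)-z)$, with the principal branch. Sum the elementary bound
\[
\Bigl|\pi\ind_{\{a\le0\}}+\im\log(a-\ii)+\frac a{1+a^2}\Bigr|\le\frac C{1+a^2}
\]
over $a=\lambda_i(t)-x$. It gives $\pi\mathcal N_t(x)=-\im L_t(x+\ii)+O(|s_t(x+\ii)|)$. We also have $L_t'=-s_t$ and $L_{t+1}-L_t=\log(1+F_t)$. Use \eqref{eq:weak} for the time increments at $\ii N^4$, and integrate \eqref{eq:strong} along the path from $\ii N^4$ through $x+\ii N^4$ to $x+\ii$. With $\nu=\arg(1+m)/\pi$, we obtain
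\[
\mathcal N_t(x)=\mathcal N_0(0)+\rho x-\nu t+O_\prec(1)\qquad(|x|\le N^4,\ -N\le t\le0).
\]

Now take an eigenvalue process $\tilde\lambda$ with $K=1$, whose origins of time and space are the $\tilde n$ and $\tilde x_d$ of (R3). Run it independently up to time $-N$. At that time, shift the labels in each process, cyclically modulo $d$, so that the first positive point has label $\lfloor\nu N\rfloor$. From then on, update $\tilde\lambda$ with the weight $w^\circ_{t,i}$ at label $i$. The shifts are known at time $-N$, so these weights are independent $\chi_1^2$ variables and $\tilde\lambda$ has the correct law. All preceding estimates apply to it, by Proposition~\ref{prop:local} with $h=M=0$. Consequently, for $|i|\le N^3$ and $-N\le t\le0$,
\begin{equation}\label{eq:rigid}
\lambda_i(t)=\frac{i+\nu t}\rho+O_\prec(1),\qquad \Delta_i(t):=\tilde\lambda_i(t)-\lambda_i(t)\prec1.
\end{equation}
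Our goal is to show that $\Delta_i(0)$ is nearly constant in $i$.

\medskip\noindent\textbf{Step 3: local averages of $\Delta$ are nearly constant.}
Let $D_t=s_t-\tilde s_t$, so that $D_t\prec1/\eta$. For $-N\le t<0$ and $|z|\le CN$,
\[
(F^\circ_t-s_t)-(\tilde F_t-\tilde s_t)=\sum_i(w^\circ_{t,i}-1)\Bigl(\frac1{\lambda_i-z}-\frac1{\tilde\lambda_i-z}\Bigr)\prec\eta^{-3/2}.
\]
Indeed, the coefficients are predictable. Their squared moduli sum to $O_\prec(\eta^{-3})$ over $|i|\le N^3$, by \eqref{eq:rigid}. Over the other labels they sum to at most $CN^{-3}\im(s_t+\tilde s_t)(\ii N^3)\prec N^{-3}$. In particular, $F_t-\tilde F_t\prec1/\eta$. For $\eta\ge N^\varepsilon$, it follows that
\[
R_t-\tilde R_t=v(F_t-\tilde F_t-D_t)+O\bigl(|F_t-\tilde F_t|\,(|F_t-m|+|\tilde F_t-m|)\bigr)\prec\eta^{-3/2}.
\]
Equation \eqref{eq:line} holds with $D$ and $R-\tilde R$ in place of $s$ and $R$. Summing it from time $-N$ gives
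\begin{equation}\label{eq:D}
D_t(z)\prec\eta^{-3/2}+N^{-1}\qquad(-\tau\le t\le0,\ |z|\le N).
\end{equation}

From now on $-\tau\le t<0$, and we suppress $t$ when possible. The superscript ``far'' restricts a sum to labels $|i|>N$. On the full disc $|z|\le N^{1/2}$, the derivative of $F^\far$ is at most $C\im F(\ii N)/N\prec1/N$. The same holds for $s^\far$, $\tilde s^\far$ and $\tilde F^\far$. At $z=\ii N^{1/2}$, the differences $s-\tilde s$ and $F-\tilde F$ are $O_\prec(N^{-1/2})$. So are their parts with $|i|\le N$, by \eqref{eq:rigid} and \eqref{eq:invisible}. Hence
\begin{equation}\label{eq:far}
|s^\far-\tilde s^\far|+|F^\far-\tilde F^\far|\prec N^{-1/2}\qquad(|z|\le N^{1/2}).
\end{equation}

Put $f(z)=\sum_{|i|\le N}\int_{\lambda_i}^{\tilde\lambda_i}(u-z)^{-1}du$ and $c_t=\im f(\ii H)/(\pi\rho)$, so that $c_t\prec1$. Then $f'=D-(s^\far-\tilde s^\far)$. Let $|j|\le2H$ and $x=(j+\nu t)/\rho$. Integrating \eqref{eq:D} and \eqref{eq:far} from $\ii H$ through $x+\ii H$ to $x+\ii\ell$ gives
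\[
\im f(x+\ii\ell)=\pi\rho\,c_t+O_\prec(\ell^{-1/2}).
\]
On the other hand, by \eqref{eq:rigid},
\[
\im f(x+\ii\ell)=\sum_{|i-j|\le\ell^2}\frac{\ell}{(i-j)^2/\rho^2+\ell^2}\,\Delta_i+O_\prec(1/\ell).
\]
These coefficients are positive and sum to $\pi\rho+O(1/\ell)$. Compare each $\Delta_i$ with $\Delta_j$ and use the Cauchy--Schwarz inequality to obtain
\begin{equation}\label{eq:poincare}
\sum_{|j|\le2H}(\Delta_j(t)-c_t)^2\prec\frac H\ell+\ell^4\,\mathcal E_t,\qquad
\mathcal E_t:=\sum_{|i|\le3H}(\Delta_{i+1}(t)-\Delta_i(t))^2.
\end{equation}

\medskip\noindent\textbf{Step 4: one update averages $\Delta$.}
For $\xi\in[0,1]$, put $\lambda_i^\xi=\lambda_i+\xi\Delta_i$, $w_i^\xi=(1-\xi)w_i+\xi w_i^\circ$, and
\[
F^\xi(z)=\sum_{|i|\le N}\frac{w_i^\xi}{\lambda_i^\xi-z}+(1-\xi)F^\far(z)+\xi\tilde F^\far(z).
\]
For $|k|\le5H$, let $y_k^\xi$ be the unique zero of $1+F^\xi$ in $(\lambda_k^\xi,\lambda^\xi_{k+1})$. Then $y_k^0=\lambda_k(t+1)$ and $y_k^1=\tilde\lambda_k(t+1)$. Since $F^\xi$ is a rational Herglotz function that vanishes at infinity,
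\begin{equation}\label{eq:dual}
-\frac1{1+F^\xi(z)}=-1+\sum_y\frac{q_y}{y-z},\qquad q_y=\frac1{(F^\xi)'(y)}>0,
\end{equation}
where $y$ runs over all zeros of $1+F^\xi$. By \eqref{eq:weak}, \eqref{eq:rigid} and \eqref{eq:far}, we have $F^\xi-m\prec\eta^{-1/2}$ for $|z|\le N^{1/2}$, simultaneously in $\xi$. The imaginary part of \eqref{eq:dual} therefore gives
\begin{equation}\label{eq:qmass}
\frac c\eta\le\sum_y\frac{q_y}{(y-x)^2+\eta^2}\le\frac C\eta\qquad(|x|\le CH,\ N^\varepsilon\le\eta\le H),
\end{equation}
outside an event that is negligible in the sense of $\prec$. In particular, $q_k:=q_{y_k^\xi}\prec1$.

For $|k|\le5H$ and $|i|\le N$, define
\[
P^\xi_{ki}=\frac{q_kw_i^\xi}{(y_k^\xi-\lambda_i^\xi)^2},\qquad P_{ki}=\int_0^1P^\xi_{ki}\,d\xi.
\]
The derivative of \eqref{eq:dual} at $\lambda_i^\xi$ is $1/w_i^\xi$, which gives the first relation below. The definition of $q_k$ gives the second. The first relation, rigidity and $q_kw_i^\xi\prec1$ give the third:
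\begin{equation}\label{eq:P}
\sum_kP_{ki}\le1,\qquad\sum_iP_{ki}=1+O_\prec(1/N),\qquad P_{ki}\prec(1+|k-i|)^{-2}.
\end{equation}
For $|i|\le3H$, apply \eqref{eq:qmass} at $x=\lambda_i^\xi$ and $\eta=N^\varepsilon$. The zeros other than $y_k^\xi$ with $|k|\le4H$ contribute $O(1/H)$, by the upper bound at height $H$. Since $\lambda_{i+1}^\xi-\lambda_i^\xi\prec1$, this proves
\begin{equation}\label{eq:overlap}
\min\{w_i^\circ,w^\circ_{i+1}\}\prec\sum_{|k|\le4H}\min\{P_{ki},P_{k,i+1}\}.
\end{equation}
Here we used that $w_i^\xi/w_i^\circ\to1$ in probability as $d\to\infty$, by \eqref{eq:invisible}.

Implicit differentiation gives
\[
\partial_\xi y_k^\xi=\sum_iP_{ki}^\xi\Delta_i-q_k\sum_{|i|\le N}\frac{w_i^\circ-w_i}{\lambda_i^\xi-y_k^\xi}-q_k(\tilde F^\far-F^\far)(y_k^\xi).
\]
The middle term vanishes as $d\to\infty$, by \eqref{eq:invisible} and the bound $q_k/|\lambda_i^\xi-y_k^\xi|\le(q_k/w_i^\xi)^{1/2}$. With \eqref{eq:far}, we conclude that
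\begin{equation}\label{eq:average}
\Delta_k(t+1)=\sum_iP_{ki}\Delta_i(t)+O_\prec(N^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 5: dissipation.}
Let $0\le\varphi\le1$ be $(1/H)$-Lipschitz and supported in $[-5H,5H]$. Let $\bar c\prec1$, and put $V_t=\sum_i\varphi(i)(\Delta_i(t)-\bar c)^2$. By \eqref{eq:average} and the row sums in \eqref{eq:P},
\[
(\Delta_k(t+1)-\bar c)^2+\sum_iP_{ki}(\Delta_i(t)-\Delta_k(t+1))^2=\sum_iP_{ki}(\Delta_i(t)-\bar c)^2+O_\prec(N^{-1/2}).
\]
Multiply by $\varphi(k)$ and sum over $k$. On the right, replacing $\varphi(k)$ by $\varphi(i)$ costs $O_\prec(1)$, because $\sum_{k,i}P_{ki}|k-i|/H\prec1$. The column sums in \eqref{eq:P} then yield
\begin{equation}\label{eq:energy}
V_{t+1}+\sum_{k,i}\varphi(k)P_{ki}(\Delta_i(t)-\Delta_k(t+1))^2\le V_t+O_\prec(1).
\end{equation}
This argument is pathwise, so $\bar c$ may be random.

First take $\bar c=0$ and $\varphi=1$ on $[-4H,4H]$. Summing \eqref{eq:energy} over time and using \eqref{eq:overlap} gives
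\[
\sum_{t=-\tau}^{-1}\ \sum_{|i|\le3H}\min\{w^\circ_{t,i},w^\circ_{t,i+1}\}\,(\Delta_{i+1}(t)-\Delta_i(t))^2\prec H.
\]
The weights are independent and $\PP(\chi_1^2\le u)\le\sqrt u$. So only $O_\prec(\tau^{2/3}H)$ of these minima are below $\tau^{-2/3}$. Using $\Delta\prec1$ for those terms, we get $\sum_t\mathcal E_t\prec\tau^{2/3}H$. Hence some time $t_*\in[-\tau,-1]$ has $\mathcal E_{t_*}\prec H\tau^{-1/3}=H\ell^{-5}$.

Next take $\bar c=c_{t_*}$, with $\varphi$ equal to one on $[-H,H]$ and supported in $[-2H,2H]$. By \eqref{eq:poincare}, $V_{t_*}\prec H/\ell$. Applying \eqref{eq:energy} from $t_*$ onwards gives
\begin{equation}\label{eq:matched}
\sum_{|j|\le H}(\Delta_j(0)-\bar c)^2\prec H/\ell+\tau\le2H/\ell.
\end{equation}

\medskip\noindent\textbf{Step 6: conclusion.}
Let $\psi\ge0$ be smooth with compact support, and let $X$ be an independent uniform point of $[-H/(2\rho),H/(2\rho)]$. By \eqref{eq:rigid} and \eqref{eq:matched},
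\[
\E_X\Bigl|\sum_i\psi(\lambda_i(0)-X)-\sum_i\psi(\tilde\lambda_i(0)-\bar c-X)\Bigr|
\prec\frac{1}H\sum_{|j|\le H}|\Delta_j(0)-\bar c|\prec\ell^{-1/2}.
\]
Given both processes, the laws of $X$ and $X+\bar c$ differ by $O_\prec(1/H)$ in total variation. Thus the Laplace functionals of $\lambda(0)-X$ and $\tilde\lambda(0)-X$ differ by an amount that vanishes as $d\to\infty$ and then $\ell\to\infty$. For fixed $\ell$, the process $\rho(\tilde\lambda(0)-X)$ converges to $\Sine$, by (R3) and stationarity. For fixed $\ell$, the laws of $U+X$ and $U$ also differ by $o(1)$ in total variation, because $M\to\infty$. Hence the Laplace functional of $\Xi_d$ converges to that of $\Sine$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gaps}}
\begin{proof}
Put $I=\int_J\rho_\gamma(x/d)\,dx$. The window contains $(1+o_\PP(1))I$ eigenvalues. This follows from Corollary~\ref{cor:density} along subsequences with $M=o(d)$, and from (R1) along those with $M\asymp d$.

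Let $\mathfrak p$ be the spacing law of $\Sine$. Let $O$ and $O'$ be open sets with $O'$ relatively compact in $O$. The number of points in $(-L,L)$ whose next spacing lies in $O'$ is lower semicontinuous at simple configurations. Fix $\varepsilon>0$ and take $L$ large. By the ergodic theorem and Theorem~\ref{thm:sine}, this number for $\Xi_d$ is at least $2L(\mathfrak p(O')-\varepsilon)$, with probability eventually above $1-\varepsilon$. Integrate over $U$, let $\varepsilon\downarrow0$, and let $O'$ increase to $O$. It follows that at least $(\mathfrak p(O)-o_\PP(1))I$ of the spacings lie in $O$. The portmanteau theorem finishes the proof.
\end{proof}

\section{Proofs of the converse results}\label{app:sharp}
The first two constructions use the arms to imitate a Gaussian vector with enlarged variances.

\begin{lem}\label{lem:simulate}
Let $K\ge e^h$. Let $\phi_i\in[0,\phi_*]$ be determined by the past, with $\sum_i\phi_i\le h/4$ and $\phi_*\le h/8$. A policy can select a vector whose conditional law is within total variation $e^{-h/(8\phi_*)}+\exp(-e^{h/2}/2)$ of the centered Gaussian law with independent coordinates of variances $1+\phi_i$ in the current eigenbasis.
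\end{lem}

\begin{proof}
Let $p$ be the density of the target relative to $N(0,I_d)$. Under the target, $\log p\le\frac12\sum\phi_ig_i^2$ with independent standard normal $g_i$. Chernoff's bound with parameter $1/(4\phi_*)$ shows that $\{p>e^{h/2}\}$ has target probability at most $e^{-h/(8\phi_*)}\le1/2$. Accept each candidate with probability $\min\{1,pe^{-h/2}\}$ and select the first one accepted. Its density is at least $p\ind_{\{p\le e^{h/2}\}}$. The probability that none is accepted is at most $\exp(-Ke^{-h/2}/2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
For fixed $\eta\ge1$, define the bounded density deficit
\[
g(x)=\bigl(\pi\rho_\gamma(x/d)-\im s_n(x+\ii\eta)\bigr)_+,\qquad x\in J.
\]
Poisson integrals are lower semicontinuous in the vague topology, and $\Sine$ is ergodic with unit intensity. Convergence of $\Xi_d$ to $\Sine$ would therefore imply $\lim_{\eta\to\infty}\limsup_d\E g(U)^2=0$. We construct policies for which, along a subsequence,
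\begin{equation}\label{eq:goal}
\liminf_d\frac1M\,\E\int_Jg(x)^2\,dx\ge c'\quad\text{for every fixed }\eta,
\end{equation}
with $c'>0$ independent of $\eta$.

We will choose a large integer $\Gamma$ and then a small $\alpha>0$. Put $\delta=\sqrt\alpha$. It suffices to prove \eqref{eq:goal} after shrinking $J$ by a constant factor, so assume that $M\le\delta d$. Now redefine $h=\alpha M/\log M$. Since \eqref{eq:threshold} fails, $K\ge e^h$ along a subsequence when $\alpha$ is small. The policy uses only $\lceil e^h\rceil$ arms.

\medskip\noindent\textbf{The policy.}
For each power $r$ of $\Gamma$ in $[M^{2/3},M^{3/4}]$, put
\[
R=\Gamma r,\qquad q_r=\Bigl\lfloor\frac h{4(1+|m|)R}\Bigr\rfloor.
\]
Block $r$ consists of the times $n-r\le t<n-r/\Gamma$. At its start, draw $q_r$ independent uniform centers from the middle half of $J$. Call a center $X$ active at time $t$ if $|s_t(X+\ii R)-m|\le1$. To choose $y_{t+1}$, apply Lemma~\ref{lem:simulate} with
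\[
\phi_i=\sum_{X\text{ active}}\frac{R^2}{(\lambda_i(t)-X)^2+R^2}.
\]
Outside the blocks, select the first arm.

An active center contributes $R\im s_t(X+\ii R)\le(1+|m|)R$ to $\sum_i\phi_i$. So the lemma applies with $\phi_*=q_r$, and its errors sum to $o(1)$ over all rounds. We may therefore compute as if the target laws were exact.

\medskip\noindent\textbf{The effect of one center.}
Put $\Phi(z)=m-\im m/(z+\ii)$. At infinity, $\Phi'/(1+\Phi)$ is asymptotic to a nonzero multiple of $z^{-2}$. Hence there is $\omega\in\HH$ with
\[
c_*:=\im\frac{\Phi'(\omega)}{1+\Phi(\omega)}>0.
\]
Fix a closed disc $\mathcal K\subset\HH$ with $\ii$ and $\omega$ in its interior.

Fix a center $X$ of block $r$. It is independent of the design up to time $n-r$. By Proposition~\ref{prop:local},
\[
\E\min\{1,|s_{n-r}(X+Rz)-m|^2\}\le C\alpha+o(1),
\]
uniformly in $r$ and in $z$ in a slightly larger disc. As in Lemma~\ref{lem:scale}, \eqref{eq:pick} and the mean value property turn a small average into a small supremum on $\mathcal K$. Also, the sum of $R/(R+|X-X'|)$ over the other centers $X'$ of the block has expectation at most $Cq_rR\log M/M\le C\alpha$. If $\alpha$ is small in terms of $\Gamma$, then with probability at least $3/4$,
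\begin{equation}\label{eq:good}
\sup_{z\in\mathcal K}|s_{n-r}(X+Rz)-m|\le\Gamma^{-2},\qquad
\sum_{X'}\frac R{R+|X-X'|}\le\Gamma^{-1}.
\end{equation}
On this event, \eqref{eq:update} gives $|s_t-m|\le C/\Gamma$ on $X+R\mathcal K$ for all $n-r\le t\le n$. In particular, $X$ remains active.

For $t$ in the block, the conditional mean of $F_t(z)$ is $s_t(z)$ plus one term for each active center $X'$. With $\zeta=X'+\ii R$, partial fractions give this term as
\[
\frac R{2\ii}\left\{\frac{s_t(z)-s_t(\zeta)}{z-\zeta}-\frac{s_t(z)-\overline{s_t(\zeta)}}{z-\bar\zeta}\right\}.
\]
On $X+R\mathcal K$ it is $O(R/(R+|X-X'|))$. For distant centers this follows from the formula, and for nearby ones from the bound $(1+|m|)R/\im z$. For $X'=X$, its value at $X+Rz$ is $-\im m/(z+\ii)+O(1/\Gamma)$.

The centered part of $F_t(z)$ is $\sum_i(1+\phi_i)(g_i^2-1)/(\lambda_i-z)$, with conditionally independent standard normal $g_i$. Because the conditional mean is bounded, the squared moduli of the coefficients sum to at most $C(1+q_r)/R\le CM^{-1/3}$. Moment bounds and a net make the centered part $o_\PP(1)$, uniformly over the block and the disc. Thus, with probability at least $1/2$, \eqref{eq:good} holds and
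\[
F_t(X+Rz)=\Phi(z)+O(1/\Gamma)\qquad(z\in\mathcal K,\ t\text{ in block }r).
\]
Sum \eqref{eq:update} over the block, and use its crude bound for the last $r/\Gamma$ rounds. This gives
\[
s_n(X+R\omega)=m-\frac1\Gamma\,\frac{\Phi'(\omega)}{1+\Phi(\omega)}+O(\Gamma^{-2}).
\]
Fix $\Gamma$ so large that, on this event,
\begin{equation}\label{eq:deficit}
\im s_n(X+R\omega)\le\im m-\frac{c_*}{2\Gamma}.
\end{equation}

\medskip\noindent\textbf{Adding the blocks.}
The left side of \eqref{eq:deficit} is a Poisson average of $\im s_n(\cdot+\ii\eta)$. Its kernel has mass $o(1)$ outside $J$, and on $J$ we have $\im s_n(x+\ii\eta)\ge\im m-C\delta-g(x)$. Fix $\alpha$ so small that also $C\delta\le c_*/(4\Gamma)$. Constants may now depend on $\Gamma$ and $\alpha$, but not on $\eta$. For large $d$, \eqref{eq:deficit} implies
\[
\int_Jg(x)\,\frac{R^2}{R^2+(x-X)^2}\,dx\ge cR.
\]
Let $\Theta(x)$ be the sum of these kernels over all centers of all blocks. There are at least $c\log M$ blocks, and each has $q_rR\asymp h$. Therefore
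\[
\E\int_Jg\,\Theta\ge ch\log M\ge cM.
\]
For each $x$, the variable $\Theta(x)$ is a sum of independent terms in $[0,1]$, with total mean at most $Ch\log M/M\le C$. Hence $\E\int_J\Theta^2\le CM$. The Cauchy--Schwarz inequality proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:density}}
\begin{proof}
Along a subsequence, $K\ge e^h$ with $h=cM$. Use the preceding policy with a single block and the single center $X=x_d$, taking $r=\lfloor h/(4\Gamma(1+|m|))\rfloor$ and $R=\Gamma r$. No selection occurs before time $n-r$, so \eqref{eq:good} holds with probability tending to one, by Theorem~\ref{thm:local} with $K=1$. The same computation gives \eqref{eq:deficit} with probability at least $1/2$. Since $R/M$ has a positive limit, \eqref{eq:density} would imply $\im s_n(x_d+R\omega)\ge\im m-o_\PP(1)$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}
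\begin{proof}
Move the origin to $x_d$. We may assume that always selecting the first arm gives the limit $\Sine$. Fix a large $L$ and a smooth $\psi\ge0$ that equals one on $[-L,L]$ and is supported in $[-2L,2L]$. Select the first arm up to time $n-1$. In the last round, let $Y$ and $Y'$ be the values of $\exp\{-\sum_i\psi(\lambda_i(n))\}$ offered by the first two arms, and select the larger. The expectation increases by $\frac12\E|Y-Y'|$, so it suffices to bound this quantity below.

By interlacing, the assumed convergence and Theorem~\ref{thm:local}, the following event has probability bounded below. The matrix $W_{n-1}$ has an eigenvalue in $[-L,L]$, an eigenvalue in $[2L,3L]$, and at most $C$ eigenvalues in $[-3L,3L]$, and $|s_{n-1}(\ii)|\le C$. Condition on such a matrix. For either arm,
\[
\sum_i\psi(\lambda_i(n))-\sum_i\psi(\lambda_i(n-1))=\int\psi'(u)\ind_{\{1+F_{n-1}(u)<0\}}\,du.
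\]
Let $\lambda_j$ be one of the two distinguished eigenvalues. Removing the $j$th term from $F_{n-1}$ leaves a Herglotz function that is independent of $w_j$. With probability at least $1/2$, it is bounded by a constant at $\ii$. By Kolmogorov's weak-type inequality, it is then bounded on $[-3L,3L]$ outside a set of prescribed small measure.

Suppose also that $w_j$ exceeds a large constant, which has fixed positive probability. Outside that small set, $1+F_{n-1}(u)$ is negative exactly when $u>\lambda_j$. The integral is then within $1/4$ of $-\psi(\lambda_j)$. So it lies near $-1$, and near $0$, each with conditional probability bounded below. The two arms are conditionally independent, and hence $\E|Y-Y'|\ge c$.
\end{proof}

\end{document}
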